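# STRONG CONVERGENCE OF ITERATIVE SCHEMES WITH PRESCRIBED PARAMETERS AND SMOOTHNESS OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all iterative schemes for zeroes of accretive operators $I-T$, with $T$ a nonexpansive self-mapping of a closed convex set, that are built from convex combinations, resolvents and values of $T$, with parameters fixed in advance. Any such scheme that always converges strongly to a zero in Hilbert space diverges for some $T$ in every nonsmooth Banach space. In a certain uniformly convex space with a Fréchet differentiable norm and Opial's condition, every such scheme fails to converge strongly to a zero for some $T$. A Banach space admits a strongly convergent scheme of this kind with a uniform rate of metastability if and only if it is finite dimensional or uniformly smooth.

2020 Mathematics Subject Classification: 47H06, 47H09, 47J25, 46B20.

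Key words and phrases: accretive operator, nonexpansive mapping, iterative scheme, range condition, strong convergence, uniform smoothness, metastability.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$ and let $A\subset E\times E$ be an accretive operator such that

$$A^{-1}0\ne\emptyset,\qquad \overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).$$

Write $J_r=(I+rA)^{-1}$. Following Halpern [8], Mann [14] and Kamimura, Khan and Takahashi [12], Cho, Zhou and Kim [4] considered the two iterations

$$x_{n+1}=\alpha_nu+\beta_nJ_{r_n}x_n+\gamma_nPz_n,\quad n\ge0,\tag{1.1}$$

and

$$x_{n+1}=\alpha_nx_n+\beta_nJ_{r_n}x_n+\gamma_nPz_n,\quad n\ge0.\tag{1.2}$$

Here the combinations are convex, $P$ is a nonexpansive retraction onto $C$ and $\{z_n\}$ is bounded. For suitable parameters, (1.1) converges strongly when $E$ is reflexive, has the fixed point property and has a uniformly Gâteaux differentiable norm. The iteration (1.2) converges weakly when $E$ is uniformly convex and has either a Fréchet differentiable norm or Opial's condition. These hypotheses go back to Reich [16], [17] and Takahashi and Ueda [20]. According to the recent preprint [15], which we do not use, reflexivity already implies the fixed point property. The differentiability assumption remains, and one is led to ask:

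*Is there a better scheme, which converges strongly without that assumption, or at least in the spaces where (1.2) converges weakly?*

The negative results known to us concern particular schemes. In Hilbert space, strong convergence may fail for Mann's iteration (Genel and Lindenstrauss [6]), for the proximal point algorithm (Güler [7]), for alternating projections (Hundal [10]) and for Cesàro means (see Bauschke and Tung [2], [3] and the references given there). Adding an anchor as in (1.1) repairs these failures, so they leave the question open.

In this paper, we answer it for all schemes with prescribed parameters and convex coefficients. By a *scheme* we mean any rule that computes $x_n$ from a starting point by finitely many convex combinations, resolvents and, when $A=I-T$, values of $T$. The parameters are arbitrary but do not depend on the operator or the starting point. The rules for different $n$ need not be related. A scheme is *valid in $E$* if it converges strongly to a fixed point for every nonexpansive self-mapping $T$ of a closed convex subset of $E$ that has one. We prove the following:

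(i) A scheme that is valid in $\ell_2$ diverges on a two-dimensional subspace of every nonsmooth Banach space (Theorem 4.1).

(ii) There is a renorming of $\ell_2$, arbitrarily close to the usual norm, which is uniformly convex, is Fréchet differentiable, satisfies Opial's condition and admits no valid scheme. Each scheme fails there for a Lipschitz $m$-accretive operator (Theorem 4.3).

(iii) Some scheme is valid in all spaces finitely representable in $E$ if and only if $E$ is finite dimensional or uniformly smooth. The same spaces are characterized by the existence of a scheme that is valid in $E$ with a uniform rate of metastability (Theorem 4.4).

Statement (iii) is a converse of Reich's theorem [17] that applies to all schemes at once. Explicit uniform rates of metastability were obtained by Kohlenbach and Sipoş [13] and Sipoş [19] in spaces that are both uniformly convex and uniformly smooth. By (iii), in infinite dimensions no choice of scheme removes uniform smoothness from such results.

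The proofs rest on a test on the real line which divides all schemes into two classes. One class contains Mann's iteration and fails in Hilbert space. The other contains Halpern's iteration and fails at every corner of a norm. Our Hilbert space example uses the chain of quarter circles from Hundal's construction [10]. The use of Schur's theorem is borrowed from summability theory, and the link between metastability and ultraproducts follows Avigad and Iovino [1].

Our results do not cover negative coefficients, parameters chosen from the computed iterates, or projections onto sets constructed during the iteration.

## 2. Preliminaries

All spaces are real and nonzero. A Banach space $E$ is *smooth* if each unit vector $e$ has only one *norming functional*, that is, one $f\in E^*$ with $\|f\|=f(e)=1$. It is *uniformly smooth* if

$$\lim_{\tau\downarrow0}\ \sup_{\|x\|=\|y\|=1}\frac{\|x+\tau y\|+\|x-\tau y\|-2}{\tau}=0.$$

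It satisfies *Opial's condition* if $\liminf\|x_n\|<\liminf\|x_n+x\|$ whenever $x_n\to0$ weakly and $x\neq0$.

A space $X$ is *finitely representable* in $E$ if, for each finite-dimensional subspace $X_0\subset X$ and each $\lambda\in(0,1)$, there is a linear map $L:X_0\to E$ with $\|x\|\le\|Lx\|\le\lambda^{-1}\|x\|$. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and write $\operatorname{Lim}$ for the limit along $\mathcal U$. The ultrapower $E_{\mathcal U}$ is finitely representable in $E$ ([9]).

The norm of $\ell_2$ is denoted by $|\cdot|$, its unit vectors by $e_0,e_1,\dots$ and the coordinates of $x$ by $x(i)$. The order and the positive part $x^+$ are taken coordinatewise.

Let $T:C\to C$ be nonexpansive, with $C$ closed and convex, and let $F(T)$ be its set of fixed points. Then $A=I-T$ is accretive, satisfies the range condition of Section 1 and has $A^{-1}0=F(T)$. It is $m$-accretive if $C=E$. Its resolvent $J_r:C\to C$ is nonexpansive, and $J_rx$ is the unique fixed point of the contraction

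$$y\mapsto\frac{x+rTy}{1+r}.\tag{2.1}$$

*Formulas* are the formal expressions generated by the following rules:

(a) the symbol $\mathsf u$ is a formula;

(b) if $\Phi,\Psi$ are formulas and $\lambda\in[0,1]$, then $\lambda\Phi+(1-\lambda)\Psi$ is a formula;

(c) if $\Phi$ is a formula and $r>0$, then $\mathsf T\Phi$ and $\mathsf J_r\Phi$ are formulas.

A formula is *explicit* if it contains no $\mathsf J_r$. Substituting $u\in C$, $T$ and $J_r$ for the symbols gives a point $\Phi(T,u)\in C$. By induction,

$$\|\Phi(T,u)-p\|\le\|u-p\|,\quad p\in F(T).\tag{2.2}$$

Also, $\Phi(LTL^{-1},Lu)=L\Phi(T,u)$ for each affine isomorphism $L$ such that $LTL^{-1}$ is nonexpansive.

A *scheme* is a sequence $\{\Phi_n\}$ of formulas. It is *valid in $E$* if $\{\Phi_n(T,u)\}$ converges strongly to a point of $F(T)$ for every closed convex $C\subset E$, every nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$ and every $u\in C$. A scheme that is valid in some space is valid in $\mathbb R$.

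With $x_0=z_n=u$, the iterations (1.1) and (1.2) are schemes. So are their multistep variants, weighted means of iterates, restarts at prescribed times, and viscosity methods with the contraction taken to be the constant $u$. A counterexample for these special inputs is a counterexample for the general method.

We shall use four known results.

LEMMA 2.1. ([17]) *The scheme $\{\mathsf J_n\mathsf u\}_{n\ge1}$ is valid in every uniformly smooth Banach space.*

LEMMA 2.2. ([11]) *The scheme $\Phi_0=\mathsf u$, $\Phi_{n+1}=\frac12\Phi_n+\frac12\mathsf T\Phi_n$ is valid in every finite-dimensional normed space.*

LEMMA 2.3. ([5]) *The space $\ell_2$ is finitely representable in every infinite-dimensional Banach space.*

LEMMA 2.4. ([18]) *Every weakly Cauchy sequence in $\ell_1$ converges in norm.*

The next lemma removes the resolvents.

LEMMA 2.5. *For every scheme $\{\Phi_n\}$ there is a scheme $\{\Phi_n'\}$ of explicit formulas such that $\Phi_n(T,u)-\Phi_n'(T,u)\to0$ for all $E,C,T,u$ with $F(T)\neq\emptyset$.*

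PROOF. Let $p\in F(T)$. The $m$-th iterate of (2.1), started at $x$, lies within $2(r/(1+r))^m\|x-p\|$ of $J_rx$. By (2.2), nonexpansiveness and induction on the formula, each $\Phi_n$ is therefore approximated within $\|u-p\|/(n+1)$ by an explicit formula that does not depend on $E,C,T,u$. □

From here to the end of Section 3, all formulas are explicit. To each formula $\Phi$ we attach a finitely supported nonnegative measure $\nu_\Phi$ on the set of formulas by

$$\nu_{\mathsf u}=0,\qquad \nu_{\lambda\Phi+(1-\lambda)\Psi}=\lambda\nu_\Phi+(1-\lambda)\nu_\Psi,\qquad \nu_{\mathsf T\Phi}=\nu_\Phi+\delta_\Phi,$$

where $\delta_\Phi$ is the unit mass at $\Phi$. Thus $\nu_\Phi$ records where $T$ is evaluated, and with what weight. Let $m(\Phi)$ be its total mass.

A function $G$ on formulas is *affine* if

$$G(\lambda\Phi+(1-\lambda)\Psi)=\lambda G(\Phi)+(1-\lambda)G(\Psi).$$

A real function is *convex* if this holds with $\le$. The functions $\Phi\mapsto\Phi(T,u)$ and $\Phi\mapsto\int g\,d\nu_\Phi$, for any $g$, are affine.

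LEMMA 2.6. *If $G$ is convex and $G(\mathsf T\Psi)\le G(\Psi)+g(\Psi)$ for all $\Psi$, then*

$$G(\Phi)\le G(\mathsf u)+\int g\,d\nu_\Phi$$

*for all $\Phi$. If $G$ is affine and the hypothesis is an equality, then so is the conclusion.*

PROOF. The conclusion holds for $\mathsf u$. It passes to convex combinations because its right side is affine, and from $\Psi$ to $\mathsf T\Psi$ by the hypothesis. □

For $0<s\le1$, let $v_s(\Phi)$ be the value of $\Phi$ for the mapping $t\mapsto(1-s)t$ of $\mathbb R$ and the starting point $1$. By induction and Lemma 2.6,

$$0\le v_s\le v_r\le1\quad(r\le s),\qquad s\int v_s\,d\nu_\Phi=1-v_s(\Phi)\le1.\tag{2.3}$$

Hence the measure $d\mu^s_\Phi=s\,v_s\,d\nu_\Phi$ has mass at most $1$.

LEMMA 2.7. *Let $Z\ge0$ be affine, with $Z(\mathsf T\Psi)\ge Z(\Psi)$ for all $\Psi$. Then, for all $\Phi$, $c>0$ and $s\in(0,1]$,*

$$Z(\Phi)\ge c\,\mu^s_\Phi\{Z\ge c\}.$$

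PROOF. Both sides are affine in $\Phi$, and the right side vanishes at $\mathsf u$. Assume the inequality for $\Psi$. If $Z(\Psi)<c$, the right side is the same for $\mathsf T\Psi$ as for $\Psi$, while the left side does not decrease. If $Z(\Psi)\ge c$, then $Z(\mathsf T\Psi)\ge c$, while the right side never exceeds $c$. □

## 3. Divergence theorems

We begin with the test that classifies schemes. Call $\{a_k\}_{k\ge1}$ a *weight sequence* if $a_k>0$ and $\sum a_k\le1$. Put

$$\phi(t)=\sum_{k=1}^\infty a_k(t-2^{-k})^+,\qquad S(t)=t-\phi(t),\quad t\in\mathbb R.$$

The mapping $S$ is nonexpansive, maps $[0,1]$ into itself and has $0$ as its only fixed point there. Define

$$w(\Phi)=\Phi(S,1)\in[0,1],\qquad M_k(\Phi)=a_k\int(w-2^{-k})^+\,d\nu_\Phi .$$

Lemma 2.6 gives

$$\sum_{k=1}^\infty M_k(\Phi)=\int\phi(w)\,d\nu_\Phi=1-w(\Phi).\tag{3.1}$$

So $M_k(\Phi)$ is the part of the displacement from $1$ to $w(\Phi)$ that is due to the $k$-th term of $\phi$. We call a scheme $\{\Phi_n\}$ *tight* if, for every weight sequence,

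$$\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{k>K}M_k(\Phi_n)=0.\tag{3.2}$$

The first two theorems treat schemes that are not tight.

THEOREM 3.1. *Let $\{\Phi_n\}$ be a scheme of explicit formulas that is not tight, and let $X$ be a two-dimensional normed space that is not smooth. Then there are a nonexpansive mapping $T:X\to X$ with $T0=0$ and a point $u\in X$ such that $\{\Phi_n(T,u)\}$ does not converge.*

PROOF. Let $f_1\ne f_{-1}$ be norming functionals of a unit vector $e$. Put $f=(f_1+f_{-1})/2$ and $h=f_1-f_{-1}$. Since $f(e)=1$, $h(e)=0$ and $h\neq0$, there is $u$ with $f(u)=0$ and $h(u)=1$. Every $x\in X$ equals $f(x)e+h(x)u$. Hence, for $\sigma=\pm1$,

$$x-h(x)\Big(u-\frac\sigma2e\Big)=f_\sigma(x)e.$$

Define

$$Q_k^\sigma x=x-(h(x)-2^{-k})^+\Big(u-\frac\sigma2e\Big).$$

For any $x,y$ there is $\theta\in[0,1]$ such that

$$Q_k^\sigma x-Q_k^\sigma y=(1-\theta)(x-y)+\theta f_\sigma(x-y)e.$$

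Thus $Q_k^\sigma$ is nonexpansive, and it fixes $0$.

Take a weight sequence for which (3.2) fails. For any signs $\sigma_k$, the mapping

$$T=\Big(1-\sum_ka_k\Big)I+\sum_ka_kQ_k^{\sigma_k}$$

is nonexpansive and fixes $0$. Since $h(Tx)=S(h(x))$, we have $h(\Psi(T,u))=w(\Psi)$ for every $\Psi$. Lemma 2.6 now yields

$$f(\Phi_n(T,u))=\frac12\sum_k\sigma_kM_k(\Phi_n).$$

Suppose that this converges for every choice of signs. The vectors $\{M_k(\Phi_n)\}_k$ are bounded in $\ell_1$ by (3.1), and the sign sequences span a dense subspace of $\ell_\infty$. So these vectors form a weakly Cauchy sequence, which converges in norm by Lemma 2.4. This implies (3.2), a contradiction. □

A corner can be imitated by a sequence of increasingly sharp smooth points. Let $D$ be the compact injective operator on $\ell_2$ with $De_i=2^{-i}e_i$ for $i\ge0$. For $0<\kappa\le1$, let $Y_\kappa$ be $\ell_2$ with the norm

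$$\|x\|=|x|+\kappa|Dx|.$$

THEOREM 3.2. *Let $\{\Phi_n\}$ be a scheme of explicit formulas that is not tight. Then there is a nonexpansive mapping $T:Y_\kappa\to Y_\kappa$ with $T0=0$ such that $\{\Phi_n(T,e_0)\}$ is not relatively compact.*

PROOF. Put $c=\kappa/8$. For $j\ge1$, define

$$L_jx=x(0)e_0+(1-2^{-j})x(j)e_j+\sum_{i>j}x(i)e_i,\qquad L_j'x=L_jx-x(0)(e_0-ce_j).$$

Step 1. $L_j$ and $L_j'$ have norm at most $1$ on $Y_\kappa$.

Decreasing the absolute values of the coordinates does not increase the norm. This proves the claim for $L_j$. It also lets us assume that $x(i)=0$ for $0<i<j$ when estimating $y=L_j'x$.

Put $d=2^{-j}$, $a=|x(0)|$, $t=|x(j)|$ and $t'=|y(j)|$, so that $t'\le(1-d)t+ca$. If $t'\le t$, then $\|y\|\le\|x\|$. Otherwise $dt<ca$, and

$$0<\Delta:=t'^2-t^2\le2cat+c^2a^2\le\frac{3c^2a^2}{d}\le\frac{ca^2}{d}.$$

We have $|y|-|x|\le ca$. Since $|y|^2-|x|^2\le\Delta$, we also have $|y|-|x|\le\Delta/|x|$. Therefore

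$$|y|-|x|\le\frac{ca^2}{\max\{a,d|x|\}}\le\frac{2ca^2}{a+d|x|}.$$

On the other hand, $|Dx|^2-|Dy|^2=a^2-d^2\Delta\ge a^2/2$ and $|Dx|\le a+d|x|$. Hence

$$\kappa(|Dx|-|Dy|)\ge\frac{\kappa a^2}{4(a+d|x|)}=\frac{2ca^2}{a+d|x|}.$$

The two estimates give $\|y\|\le\|x\|$.

Step 2. Construction of $T$.

Put

$$Q_{k,j}x=L_jx-(x(0)-2^{-k})^+(e_0-ce_j).$$

The difference $Q_{k,j}x-Q_{k,j}y$ is a convex combination of $L_j(x-y)$ and $L_j'(x-y)$. So $Q_{k,j}$ is nonexpansive, and it fixes $0$.

As the scheme is not tight, there are a weight sequence and $b>0$ such that, for each $K\ge0$, we have $\sum_{k>K}M_k(\Phi_n)>b$ for infinitely many $n$. Starting from $K_1=0$, choose $n_i$ and then $K_{i+1}$ and $j_i\ge1$, all strictly increasing in $i$, so that

$$\sum_{K_i<k\le K_{i+1}}M_k(\Phi_{n_i})>b,\qquad \Big(2^{-j_i}+\sum_{k>K_{i+1}}a_k\Big)m(\Phi_{n_i})\le\frac{cb}4.\tag{3.3}$$

Let $j(k)=j_i$ for $K_i<k\le K_{i+1}$, and define the nonexpansive mapping

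$$T=\Big(1-\sum_ka_k\Big)I+\sum_ka_kQ_{k,j(k)}.$$

Step 3. The iterates are not relatively compact.

Since $(Tx)(0)=S(x(0))$, the zeroth coordinate of $\Psi(T,e_0)$ is $w(\Psi)$. Moreover,

$$(Tx)(j_i)=(1-\lambda_i)x(j_i)+c\sum_{K_i<k\le K_{i+1}}a_k(x(0)-2^{-k})^+,$$

where $0\le\lambda_i\le2^{-j_i}+\sum_{k>K_{i+1}}a_k$. By (2.2), all coordinates of $\Psi(T,e_0)$ have absolute value at most $\|e_0\|\le2$. Lemma 2.6 and (3.3) give

$$\Phi_{n_i}(T,e_0)(j_i)\ge cb-2\lambda_i\,m(\Phi_{n_i})\ge\frac{cb}2.$$

Since $j_i\to\infty$, the conclusion follows. □

We turn to tight schemes. Write $\nu_n=\nu_{\Phi_n}$ and $\mu_n^s=\mu^s_{\Phi_n}$.

LEMMA 3.3. *Let $\{\Phi_n\}$ be a tight scheme of explicit formulas that is valid in $\mathbb R$. Then:*

(i) *For every $s\in(0,1]$ and $\varepsilon>0$ there is $t_0\in(0,1]$ such that*

$$\operatorname{Lim}\int\min\{v_s,\,v_r-v_t\}\,d\nu_n\le\varepsilon,\quad 0<r\le t\le t_0.$$

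(ii) *There is $\delta\in(0,1]$ such that, for every $s_0\in(0,1]$, one can find $0<r\le s\le s_0$ with*

$$\operatorname{Lim}\mu^s_n\{v_r\ge\delta\}\ge\delta.$$

PROOF. Validity in $\mathbb R$ gives $w(\Phi_n)\to0$ for every weight sequence.

(i) Take $a_k=s2^{-k}$, so that $\phi(t)\le st$ for $t\ge0$. Let $K\ge1$ and $0<\tau<2^{-K}$. The function $G=\max\{v_s,w-\tau\}$ is convex and nonnegative, and $G(\mathsf u)=1$.

If $w(\Psi)\le\tau$, then $G(\mathsf T\Psi)=G(\Psi)-sv_s(\Psi)$. If $w=w(\Psi)>\tau$, put $\theta=\phi(w)/w\le s$. Then

$$v_s(\mathsf T\Psi)\le(1-\theta)v_s(\Psi),\qquad w(\mathsf T\Psi)-\tau\le(1-\theta)(w-\tau),$$

and so

$$G(\mathsf T\Psi)\le(1-\theta)G(\Psi)\le G(\Psi)-\phi(w)\Big(1-\frac\tau w\Big).$$

The first $K$ terms of $\phi(w)$ vanish unless $w>2^{-K}$. Hence Lemma 2.6 and (3.1) yield

$$s\int_{\{w\le\tau\}}v_s\,d\nu_n\le1-(1-2^K\tau)\sum_{k\le K}M_k(\Phi_n)\le w(\Phi_n)+\sum_{k>K}M_k(\Phi_n)+2^K\tau.$$

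Also $\nu_n\{w>\tau\}\le1/\phi(\tau)$ by (3.1). Thus, for $\eta>0$,

$$\int\min\{v_s,\eta\}\,d\nu_n\le\frac1s\Big(w(\Phi_n)+\sum_{k>K}M_k(\Phi_n)+2^K\tau\Big)+\frac\eta{\phi(\tau)}.$$

Let $n\to\infty$, $\eta\to0$, $\tau\to0$ and $K\to\infty$, in this order. By tightness,

$$\lim_{\eta\downarrow0}\operatorname{Lim}\int\min\{v_s,\eta\}\,d\nu_n=0.\tag{3.4}$$

By (2.3), the function $H(t)=\operatorname{Lim}\int v_sv_t\,d\nu_n$ is monotone and bounded, so it has a finite limit as $t\downarrow0$. The inequality $\min\{x,y\}\le\min\{x,\eta\}+xy/\eta$, valid for $x,y\ge0$, gives

$$\operatorname{Lim}\int\min\{v_s,v_r-v_t\}\,d\nu_n\le\operatorname{Lim}\int\min\{v_s,\eta\}\,d\nu_n+\frac{H(r)-H(t)}\eta .$$

Choosing first $\eta$ by (3.4) and then $t_0$, we obtain (i).

(ii) Suppose that (ii) is false. Applying its negation with $\delta=2^{-k-1}$, we find $a_k\in(0,2^{-k}]$ such that

$$\operatorname{Lim}\mu_n^{a_k}\{v_r\ge2^{-k-1}\}<2^{-k-1},\quad 0<r\le a_k.$$

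Use this weight sequence. For each $l$ we have $S(t)-2^{-l}\le(1-a_l)(t-2^{-l})$. Induction on formulas therefore gives

$$w-2^{-l}\le v_{a_l}.\tag{3.5}$$

Given $k$, choose $l>k$ with $a_l\le a_k$. By (3.5), $(w-2^{-k})^+\le v_{a_k}$, and $w>2^{-k}$ implies $v_{a_l}\ge2^{-k-1}$. Hence

$$\operatorname{Lim}M_k(\Phi_n)\le\operatorname{Lim}\mu_n^{a_k}\{v_{a_l}\ge2^{-k-1}\}<2^{-k-1}.$$

By (3.1), $\operatorname{Lim}\sum_{k>K}M_k(\Phi_n)\ge1/2$ for every $K$. This contradicts (3.2). □

THEOREM 3.4. *Let $\{\Phi_n\}$ be a tight scheme of explicit formulas that is valid in $\mathbb R$. Then there is a nonexpansive mapping $T:\ell_2\to\ell_2$ with $T0=0$ such that $\{\Phi_n(T,e_0)\}$ is not relatively compact. Moreover, $I-T$ is the gradient of a convex function.*

PROOF. Let $\delta$ be as in Lemma 3.3 (ii) and put $\varepsilon=\delta^2/48$. The proof has four steps.

Step 1. A chain of half-spaces.

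For $j\ge1$, put $N_j=2^{j+2}$, $\theta_j=\pi/(2N_j)$ and $K_j=N_1+\dots+N_j$. Let $K_0=0$, $\rho_0=1$ and $p_0=e_0$. For $k=K_{j-1}+i$ with $1\le i\le N_j$, define

$$\begin{aligned}\rho_k&=\rho_{k-1}\cos\theta_j, & p_k&=\rho_k\big(\cos(i\theta_j)e_{j-1}+\sin(i\theta_j)e_j\big),\\ \sigma_k&=\rho_{k-1}\sin\theta_j, & h_k&=\sin(i\theta_j)e_{j-1}-\cos(i\theta_j)e_j.\end{aligned}$$

Then $p_k\ge0$, $|h_k|=1$, $0\le\sigma_k\le1$ and

$$1\ge\rho_k\ge1-\sum_j\frac{N_j\theta_j^2}2=1-\frac{\pi^2}{32}\ge\frac12.$$

The addition formulas and the signs of the coordinates give

$$p_{k-1}-p_k=\sigma_kh_k,\qquad\langle p_k,h_k\rangle=0,\qquad-1\le\langle p_l,h_k\rangle\le0\quad(l>k),\tag{3.6}$$

and

$$p_{K_j}=\rho_{K_j}e_j,\qquad h_k(j)\le0\quad(k\le K_j).\tag{3.7}$$

The mapping $P_kx=x-\langle x,h_k\rangle^+h_k$ is the metric projection onto a half-space containing $0$. It preserves order. Indeed, $P_kx-P_ky=(I-\theta h_k\otimes h_k)(x-y)$ for some $\theta\in[0,1]$, and this matrix has nonnegative entries.

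We shall choose positive numbers $s_1=1/2,s_2,s_3,\dots$ such that

$$s_{k+1}\le\varepsilon2^{-k}s_k\tag{3.8}$$

and

$$\operatorname{Lim}\int\min\{v_{s_k},\,v_r-v_{s_{k+1}}\}\,d\nu_n\le\varepsilon2^{-k},\quad 0<r\le s_{k+1}.\tag{3.9}$$

By Lemma 3.3 (i), once $s_k$ is given, every sufficiently small $s_{k+1}$ satisfies both conditions.

In Steps 2 and 3 we fix $j$, put $K=K_j$ and assume that $s_1,\dots,s_K$ satisfy (3.8) and (3.9) for $k<K$. Define

$$T_Kx=x-\sum_{k=1}^Ks_k\langle x,h_k\rangle^+h_k.$$

This is a convex combination of $I,P_1,\dots,P_K$, so it is nonexpansive and preserves order. Since $T_Kx-T_Ky\le T_K(y+(x-y)^+)-T_Ky$, it follows that

$$|(T_Kx-T_Ky)^+|\le|(x-y)^+|.\tag{3.10}$$

Step 2. An approximate lower bound for $\Phi(T_K,e_0)$.

By Lemma 3.3 (ii), choose $0<r\le s\le\delta^2s_K/4$ with

$$\operatorname{Lim}\mu_n^s\{v_r\ge\delta\}\ge\delta.\tag{3.11}$$

Put $V_0=0$, $V_k=v_{s_k}$ for $1\le k\le K$ and $V_{K+1}=v_r$. Then $V_0\le V_1\le\dots\le V_{K+1}$. Define an affine function on formulas by

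$$\xi=\sum_{l=0}^K(V_{l+1}-V_l)p_l=V_{K+1}p_K+\sum_{k=1}^K\sigma_kV_kh_k.\tag{3.12}$$

Note that $\xi(\mathsf u)=e_0$. By the first expression in (3.12) and by (3.6), for $1\le k\le K$ we can write

$$\langle\xi,h_k\rangle=\sigma_kV_k+R_k-R_k',\qquad|R_k|\le2V_{k-1},\qquad0\le R_k'\le V_{K+1}-V_{k+1}.$$

Here $\sigma_kV_k+R_k$ comes from the terms with $l<k$, and $-R_k'$ from those with $l>k$. Consequently,

$$\big|\langle\xi,h_k\rangle^+-\sigma_kV_k\big|\le2V_{k-1}+\min\{V_k,V_{K+1}-V_{k+1}\}.$$

Put

$$g=\sum_{k=1}^Ks_k\big(2V_{k-1}+\min\{V_k,V_{K+1}-V_{k+1}\}\big),\qquad\Gamma(\Phi)=\int g\,d\nu_\Phi.$$

The minimum vanishes for $k=K$. So (2.3), (3.8) and (3.9) give

$$\operatorname{Lim}\Gamma(\Phi_n)\le2\sum_{k=2}^K\frac{s_k}{s_{k-1}}+\sum_{k=1}^{K-1}\varepsilon2^{-k}\le3\varepsilon.\tag{3.13}$$

Now use the second expression in (3.12) and $p_K\ge0$. With all functions on the right evaluated at $\Psi$,

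$$\begin{aligned}\xi(\mathsf T\Psi)&=\xi-rV_{K+1}p_K-\sum_{k=1}^Ks_k\sigma_kV_kh_k\\&\le T_K\xi+\sum_{k=1}^Ks_k\big(\langle\xi,h_k\rangle^+-\sigma_kV_k\big)h_k.\end{aligned}$$

The last sum has norm at most $g(\Psi)$. By (3.10), the convex function

$$G(\Psi)=\big|\big(\xi(\Psi)-\Psi(T_K,e_0)\big)^+\big|$$

therefore satisfies $G(\mathsf T\Psi)\le G(\Psi)+g(\Psi)$. Since $G(\mathsf u)=0$, Lemma 2.6 shows that

$$\big|\big(\xi(\Phi)-\Phi(T_K,e_0)\big)^+\big|\le\Gamma(\Phi)\tag{3.14}$$

for every formula $\Phi$.

Step 3. $\operatorname{Lim}\Phi_n(T_K,e_0)(j)\ge3\varepsilon$.

Put $Z(\Phi)=\Phi(T_K,e_0)(j)+\Gamma(\Phi)$. This function is affine. By (3.7), $T_K$ does not decrease the $j$-th coordinate, so $Z(\mathsf T\Psi)\ge Z(\Psi)$. By (3.14), (3.12) and (3.7),

$$Z\ge\langle\xi,e_j\rangle\ge\tfrac12(v_r-V_K)\ge0.$$

Thus $Z\ge\delta/4$ wherever $v_r\ge\delta$ and $V_K<\delta/2$. Moreover, by (2.3),

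$$\mu_n^s\{V_K\ge\delta/2\}\le\frac{2s}\delta\int V_K\,d\nu_n\le\frac{2s}{\delta s_K}\le\frac\delta2.$$

Together with (3.11), this gives $\operatorname{Lim}\mu_n^s\{Z\ge\delta/4\}\ge\delta/2$. By Lemma 2.7,

$$\operatorname{Lim}Z(\Phi_n)\ge\frac{\delta^2}8=6\varepsilon.$$

Subtracting (3.13) proves the claim.

Step 4. Construction of $T$.

Choose the numbers $s_k$ successively, subject to (3.8) and (3.9). Whenever $s_{K_j}$ has been chosen, use Step 3 to select $n_j$, larger than the indices selected before, with

$$\Phi_{n_j}(T_{K_j},e_0)(j)\ge2\varepsilon.$$

Then require in addition that $2s_{K_j+1}\,m(\Phi_{n_j})\le\varepsilon$. Define

$$Tx=x-\sum_{k=1}^\infty s_k\langle x,h_k\rangle^+h_k.$$

Since $\sum s_k\le1$, this mapping is nonexpansive. It fixes $0$, and $I-T$ is the gradient of the convex function $\frac12\sum_ks_k(\langle x,h_k\rangle^+)^2$.

On the unit ball we have $|Tx-T_{K_j}x|\le2s_{K_j+1}$. By (2.2) and Lemma 2.6, applied to $\Psi\mapsto|\Psi(T,e_0)-\Psi(T_{K_j},e_0)|$,

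$$|\Phi_{n_j}(T,e_0)-\Phi_{n_j}(T_{K_j},e_0)|\le2s_{K_j+1}\,m(\Phi_{n_j})\le\varepsilon.$$

Hence $\Phi_{n_j}(T,e_0)(j)\ge\varepsilon$ for every $j$, which excludes relative compactness. □

REMARK. For Mann's iteration and for the Cesàro means of $\{T^nu\}$, the measures $\nu_n$ increase with $n$, so these schemes are tight by (3.1). Theorem 3.4 thus recovers their known failure in Hilbert space. Halpern's iteration with $\alpha_n=1/(n+1)$ is valid in $\ell_2$ ([21]) and is therefore not tight.

## 4. Nonexistence and characterization theorems

We now return to arbitrary schemes, which may contain resolvents.

THEOREM 4.1. *Let $\{\Phi_n\}$ be a scheme that is valid in $\ell_2$, and let $E$ be a Banach space that is not smooth. Then there are a two-dimensional subspace $X\subset E$, a nonexpansive mapping $T:X\to X$ with $T0=0$ and a point $u\in X$ such that $\{\Phi_n(T,u)\}$ does not converge, even weakly.*

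PROOF. By Lemma 2.5, we may assume that the formulas are explicit. The scheme is valid in $\mathbb R$, so it is not tight by Theorem 3.4. Let $X$ be spanned by a unit vector with two distinct norming functionals and a vector on which they differ. Then $X$ is not smooth, and Theorem 3.1 applies. □

Theorem 4.1 has the following consequence.

COROLLARY 4.2. *If $E$ contains an isometric copy of $\ell_2$ and some scheme is valid in $E$, then $E$ is smooth. For a finite-dimensional space $X$, some scheme is valid in $X\oplus_2\ell_2$ if and only if $X$ is smooth.*

PROOF. Validity passes to closed subspaces, so the necessity of smoothness follows from Theorem 4.1. If $X$ is finite dimensional and smooth, then $X\oplus_2\ell_2$ is uniformly smooth, and Lemma 2.1 applies. □

The subspace in Theorem 4.1 need not be a nonexpansive retract of $E$. In the next theorem the operators are defined on the whole space, and the space satisfies all the geometric hypotheses of the weak convergence theorem [4, Theorem 4.3] simultaneously.

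THEOREM 4.3. *Let $0<\kappa\le1$ and $E=Y_\kappa\oplus_2\ell_2$. Then:*

(i) *$E$ is $(1+\kappa)$-isomorphic to $\ell_2$, is uniformly convex, has a Fréchet differentiable norm and satisfies Opial's condition.*

(ii) *For every scheme $\{\Phi_n\}$ there are a nonexpansive mapping $T:E\to E$ with $F(T)\neq\emptyset$ and a point $u\in E$ such that $\{\Phi_n(T,u)\}$ does not converge strongly to a zero of the Lipschitz $m$-accretive operator $I-T$.*

PROOF. (i) The first assertion follows from $|x|\le\|x\|\le(1+\kappa)|x|$ on $Y_\kappa$.

Let $x_n,y_n$ be unit vectors of $Y_\kappa$ with $\|x_n+y_n\|\to2$. Then $|x_n|+|y_n|-|x_n+y_n|\to0$ and $|x_n|,|y_n|\in[1/2,1]$. Hence $x_n/|x_n|-y_n/|y_n|\to0$. Taking norms in $Y_\kappa$ gives $1/|x_n|-1/|y_n|\to0$, and so $x_n-y_n\to0$. Thus $Y_\kappa$ is uniformly convex, and so is its $\ell_2$-sum with a Hilbert space.

Since $D$ is injective, both $|x|$ and $|Dx|$ are Fréchet differentiable at every $x\ne0$. So the squared norm of $Y_\kappa$, and hence that of $E$, is Fréchet differentiable everywhere.

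Finally, let $z_n\to0$ weakly in $E$ and $z\neq0$, and write $|\cdot|$ also for the norm of $\ell_2\oplus_2\ell_2$. Compactness of $D$ gives $\|z_n\|-|z_n|\to0$. Therefore

$$\liminf\|z_n+z\|^2\ge\liminf|z_n+z|^2=\liminf\|z_n\|^2+|z|^2,$$

which proves Opial's condition.

(ii) By Lemma 2.5, we may assume that the formulas are explicit. There are three cases.

Case 1. The scheme is not valid in $\mathbb R$. Then it fails for a nonexpansive self-mapping $T_0$ of a closed interval $C$, which we place in the summand $\ell_2$.

Case 2. The scheme is valid in $\mathbb R$ and tight. Let $C$ be the summand $\ell_2$, and take $T_0$ from Theorem 3.4.

Case 3. The scheme is not tight. Let $C$ be the summand $Y_\kappa$, and take $T_0$ from Theorem 3.2.

In each case there is a nonexpansive retraction $P$ of $E$ onto $C$. The mapping $T=T_0P$ has the same fixed points as $T_0$ and produces the same iterates from points of $C$. □

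REMARK. Random parameters do not help in this space. Suppose that each $\Phi_n$ is drawn from finitely many formulas, with a law that does not depend on $T$ or $u$. The expectations are again formulas. If $\Phi_n(T,u)$ converges strongly almost surely to a random fixed point, then by (2.2) and bounded convergence its expectation converges strongly to a point of the closed convex set $F(T)$. By Theorem 4.3, this fails for some $T$ and $u$.

A scheme has a *uniform rate of metastability in $E$* if, for every $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, there is $N$ with the following property. Whenever $T$ is a nonexpansive self-mapping of a closed convex set $C\subset E$, $p\in F(T)$, $u\in C$ and $\|u-p\|\le1$, there is $n\le N$ such that

$$\|\Phi_i(T,u)-\Phi_j(T,u)\|\le\varepsilon,\quad n\le i,j\le n+g(n).\tag{4.1}$$

THEOREM 4.4. *For a Banach space $E$, the following are equivalent:*

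(i) *$E$ is finite dimensional or uniformly smooth.*

(ii) *There is a scheme that is valid in every Banach space finitely representable in $E$.*

(iii) *There is a scheme that is valid in the ultrapower $E_{\mathcal U}$.*

(iv) *There is a scheme that is valid in $E$ and has a uniform rate of metastability in $E$.*

PROOF. (i) ⇒ (ii). Each of the two properties in (i) passes to the spaces finitely representable in $E$. Apply Lemma 2.2 or Lemma 2.1.

(ii) ⇒ (iii). The space $E_{\mathcal U}$ is finitely representable in $E$.

(iii) ⇒ (iv). The scheme is valid in the subspace $E$ of $E_{\mathcal U}$. Suppose that no $N$ works for some $\varepsilon$ and $g$. After translations, we obtain for each $N$ a nonexpansive mapping $T_N:C_N\to C_N$ fixing $0$ and a point $u_N\in C_N$ with $\|u_N\|\le1$, such that (4.1) fails for every $n\le N$.

The ultraproduct $T$ of the $T_N$ is a nonexpansive self-mapping of a closed convex subset of $E_{\mathcal U}$, and it fixes $0$. Let $u$ be the class of $\{u_N\}$. By induction, $\Phi(T,u)$ is the class of $\{\Phi(T_N,u_N)\}$; for resolvents this follows from the uniqueness of the fixed point of (2.1).

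By (iii), there is $n$ such that $\|\Phi_i(T,u)-\Phi_j(T,u)\|<\varepsilon$ for all $i,j\ge n$. Since (4.1) involves finitely many pairs, it holds for $(T_N,u_N)$ for some $N\ge n$. This is a contradiction.

(iv) ⇒ (i). Suppose that $E$ is infinite dimensional and not uniformly smooth.

Step 1. The scheme diverges in a space finitely representable in $E$.

There are $c>0$, unit vectors $x_m,y_m\in E$ and $\tau_m\downarrow0$ such that

$$\|x_m+\tau y_m\|+\|x_m-\tau y_m\|-2\ge c\tau$$

for $\tau=\tau_m$. By convexity, this holds for all $\tau\ge\tau_m$. The classes of $\{x_m\}$ and $\{y_m\}$ in $E_{\mathcal U}$ then satisfy it for all $\tau>0$. So they span a two-dimensional space $X$ that is not smooth. Both $X$ and, by Lemma 2.3, $\ell_2$ are finitely representable in $E$.

The scheme is valid in $\mathbb R$. By Lemma 2.5 and Theorems 3.1 and 3.4, there are $W\in\{X,\ell_2\}$, a nonexpansive mapping $T:W\to W$ with $T0=0$ and a point $u\in W$ such that $\{\Phi_n(T,u)\}$ is not a Cauchy sequence. After a dilation, we may assume that $\|u\|\le1/2$. Choose $\varepsilon>0$ and $g$ such that

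$$\|\Phi_{n+g(n)}(T,u)-\Phi_n(T,u)\|>\varepsilon\tag{4.2}$$

for all $n$. Let $N$ be the number given by (iv) for $\varepsilon$ and $g$.

Step 2. Transfer to $E$.

For $n\le N$, the inequalities (4.2) involve finitely many formulas. If $W=X$, put $W_0=X$ and $T_0=T$. If $W=\ell_2$, let $W_0$ be the span of the values of all their subformulas and of the images of these values under $T$. In this case let $T_0=\Pi T|_{W_0}$, where $\Pi$ is the orthogonal projection onto $W_0$.

In both cases $W_0$ is finite dimensional, $T_0$ is nonexpansive and fixes $0$, and the formulas in question have the same values for $T_0$ as for $T$.

Let $1/2\le\lambda<1$. By (2.1), the resolvents $J_r$ of $I-T_0$ and $I-\lambda T_0$ differ at $x$ by at most $r(1-\lambda)\|x\|$. Hence $\Phi(\lambda T_0,u)\to\Phi(T_0,u)$ as $\lambda\uparrow1$ for each formula $\Phi$. Fix $\lambda$ so that (4.2) holds for $\lambda T_0$ and all $n\le N$.

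Take a linear map $L:W_0\to E$ with $\|x\|\le\|Lx\|\le\lambda^{-1}\|x\|$. Then $L(\lambda T_0)L^{-1}$ is a nonexpansive self-mapping of the subspace $L(W_0)$, it fixes $0$, and $\|Lu\|\le1$. Its iterates from $Lu$ satisfy (4.2) for all $n\le N$. This contradicts the choice of $N$. □
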